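\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Optimal Rank in Structured Matrix Factorizations\\ from Vector Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

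\begin{document}
\maketitle

\begin{abstract}
Many models of data approximate a matrix by a few outer products of structured vectors. Usually the only tool available for such a structure is a routine that optimizes a linear function over the admissible vectors. We determine, up to constant factors, how many rank-1 terms are needed with this access, as a function of the accuracy, the noise level and the number of oracle calls. For a matrix of atomic norm at most one, error $\eps$ and a budget of $Q\ge\mathrm{poly}(1/\eps)$ calls, the optimal number is $\Theta(\eps^{-2}+\eps^{-6}/\log^2Q)$. In particular, approximating a sum of $r$ orthogonal structured terms with polynomially many calls takes $\Theta(r^3/\log^2r)$ terms. The upper bound holds for arbitrary compact sets of vectors, does not depend on the dimension, and extends to smooth convex objectives such as that of matrix completion. It is attained by matrix pursuit with a new random initialization of the atomic power method, for which we prove a global approximation guarantee. The lower bound applies to all randomized algorithms. If the factorization must be symmetric or have non-negative weights, exponentially many calls are needed at any rank.
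\end{abstract}

\section{Introduction}

Sparse, non-negative and ordered factorizations of a data matrix are instances of one task: write the matrix approximately as a short linear combination of outer products $u\otimes v$, where $u$ and $v$ are taken from prescribed sets of vector atoms. \citet{khanna} proposed a single framework for this task. Their matrix pursuit adds one outer product per iteration and accepts any two compact sets of atoms. Their aim was to understand how the quality of the approximation depends on the number of terms.

That framework involves two kinds of linear minimization oracle (LMO). The convergence analysis assumes a \emph{matrix} oracle, which finds an outer product that is best aligned with the residual, exactly or up to a given factor. What one has in practice are \emph{vector} oracles, which optimize a linear function over one of the two sets. For sparse atoms the vector oracle is a sort, while the exact matrix oracle is NP-hard. Khanna et al.\ connect the two by the atomic power method, but its analysis concerns only stationary points. This leaves open what rank can be guaranteed by an algorithm that has just the vector oracles, and whether pursuit is the best way to use them.

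In this paper, we answer both questions. With an exact matrix oracle, $\Theta(\eps^{-2})$ terms give error $\eps$ for a matrix of atomic norm one. With polynomially many calls to the vector oracles, we show that the correct exponent is $6$, and that it becomes $10$ under noise of constant size. We also find the whole curve between polynomial and exponential budgets.

The algorithm differs from that of Khanna et al.\ only in the starting point of the power method. We multiply the residual by a Gaussian vector, shrink the result, and project it onto the convex hull of the signed atoms. One power iteration from this point is enough. No other use of the oracles, including any correction of atoms chosen earlier, improves the worst-case rank by more than a constant factor.

\textbf{Related work:} The rate $\eps^{-2}$ for greedy approximation with an exact oracle is classical \citep{jones,barron,devore}. Its extensions to inexact oracles and smooth objectives are also well understood \citep{temlyakov,geco,jaggi,bach,locatello}, and our outer loop uses that standard argument. In these rates the quality of the oracle is a parameter, to be supplied separately for each structure.

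Guarantees for the matrix oracle are known for particular sets, for example in sparse PCA \citep{chan}. \citet{bln} give a framework for convex bodies of bounded type-2 constant, which requires separation over an auxiliary set. The work closest to our setting is that of \citet{asteris}. They maximize a bilinear form over arbitrary sets with vector oracles by enumerating a net for a low-rank approximation of the matrix, with a number of calls exponential in that rank. For the Euclidean diameter of a convex body in $\R^n$ given by an oracle, \citet{brieden} show that the best randomized polynomial-time ratio is of order $\sqrt{n/\log n}$. Our lower bounds use the device, standard for that problem, of hiding long random vectors behind a small ball.

A separate line of work studies the extra rank or sparsity forced by an ill-conditioned objective \citep{liu,axiotis,lin}. There the best single atom is easy to find. The increase in rank studied here occurs already for the Frobenius distance.

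\paragraph{Contributions.}
\begin{itemize}
\item We characterize the optimal tradeoff between rank, accuracy, noise and oracle calls up to absolute constants (Theorem~\ref{thm:main}).
\item We give a pursuit algorithm that attains it from vector oracles alone, also for smooth convex objectives (Theorem~\ref{thm:pursuit}).
\item We prove that symmetric factorizations, and factorizations with non-negative weights, admit no such algorithm (Theorem~\ref{thm:sym}).
\item For the rank-1 subproblem over arbitrary atoms, we obtain a dimension-free approximation ratio and show that it is optimal (Theorem~\ref{thm:power} and Proposition~\ref{prop:lmo}).
\end{itemize}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $u\otimes v=uv^\top$. The atom sets $\cA_1\subset\R^n$ and $\cA_2\subset\R^m$ are non-empty compact subsets of the unit balls. An \emph{oracle call} specifies $i\in\{1,2\}$ and a vector $g$, and returns a maximizer of $\ip g\cdot$ over $\cA_i$. Two calls maximize $|\ip g\cdot|$. A \emph{factorization of rank $R$} is a sum $\sum_i\alpha_i\,u_i\otimes v_i$ of at most $R$ terms, with $u_i\in\cA_1$, $v_i\in\cA_2$ and $\alpha_i\in\R$. The unit ball of the atomic norm is $\cB:=\conv\{\pm u\otimes v:u\in\cA_1,v\in\cA_2\}$. Logarithms are natural, and all implied constants are absolute.

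\section{Optimal Rank from Vector Oracles}\label{sec:main}

Given a matrix $Y$, let $\OPT:=\min_{X\in\cB}\|Y-X\|_F$. The goal is a factorization $X$ of small rank with
\begin{equation}\label{eq:goal}
\|Y-X\|_F^2\le\OPT^2+\eps^2 .
\end{equation}
An algorithm receives $Y$, the accuracy $\eps$, and an upper bound $\sigma$ on the noise level $\OPT$. It learns about the atom sets only through oracle calls.

\begin{definition}
$R^\star(\eps,\sigma,Q)$ is the least $R$ for which some randomized algorithm with at most $Q$ oracle calls has the following property. For all dimensions, all atom sets and oracles, and all $Y$ with $\OPT\le\sigma$, it returns with probability at least $2/3$ a factorization of rank $R$ that satisfies \eqref{eq:goal}.
\end{definition}

The answer is expressed through the quantity
\begin{equation}\label{eq:Delta}
\Delta:=\frac{\sigma^2+\eps^2}{\eps^4}.
\end{equation}

\begin{theorem}\label{thm:main}
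There is an absolute constant $C$ such that for all $0<\eps\le1/2$, $\sigma\ge0$ and $Q\ge\Delta^C$,
\[
R^\star(\eps,\sigma,Q)=\Theta\left(\frac1{\eps^2}\max\Big\{1,\frac{\Delta}{\log Q}\Big\}^2\right).
\]
The upper bound is attained by Algorithm~\ref{alg:pursuit}. The lower bound holds already for finite sets of unit vectors in dimension polynomial in $\Delta$.
\end{theorem}

\begin{table}[h]
\centering
\caption{The order of the optimal rank in the main regimes of Theorem~\ref{thm:main}.}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Noise & $\mathrm{poly}(1/\eps)$ calls & Unlimited calls & Calls needed for rank $O(\eps^{-2})$\\\hline\hline
$\sigma\le\eps$ & $\eps^{-6}/\log^2(1/\eps)$ & $\eps^{-2}$ & $\exp(\Theta(\eps^{-2}))$\\\hline
$\sigma=1$ & $\eps^{-10}/\log^2(1/\eps)$ & $\eps^{-2}$ & $\exp(\Theta(\eps^{-4}))$\\\hline
\end{tabular}
\end{table}

\paragraph{Discussion.} The algorithm performs a number of real arithmetic operations polynomial in $n$, $m$ and $Q$. The lower bound allows unlimited computation, adaptive queries, arbitrary weights, and output atoms that no oracle call has returned. It concerns the worst pair of atom sets, so a particular structure may well be easier. To compete with matrices of atomic norm at most $B$, divide $Y$, $\eps$ and $\sigma$ by $B$.

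\subsection{Relationship with the rank of the input}

The atomic norm can be replaced by a number of terms when the terms do not cancel. Call $Y$ an \emph{$r$-term matrix} if $Y=\sum_{i\le r}\alpha_iu_i\otimes v_i$ with unit-norm atoms, $\alpha_i\ge0$, and $\ip{u_i\otimes v_i}{u_j\otimes v_j}\ge0$ for all $i,j$. This includes orthogonal terms, as in a structured SVD, and entrywise non-negative terms.

\begin{corollary}\label{cor:cubic}
There is an absolute constant $C$ such that the following holds for $r\ge2$ and $Q\ge r^C$. The least rank with which an algorithm, given $r$ and $Q$ oracle calls, can approximate every $r$-term matrix $Y$ to error $\frac12\|Y\|_F$ with probability $2/3$ is $\Theta(r+r^3/\log^2Q)$.
\end{corollary}

The appendix contains the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:cubic}, and of all later statements not proved in the text.

\section{Matrix Pursuit with Vector Oracles}\label{sec:pursuit}

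The upper bound is not specific to the Frobenius distance. Let $f\colon\R^{n\times m}\to[0,\infty)$ be convex, with a gradient that is $1$-Lipschitz in the Frobenius norm. We assume that $f$ attains its minimum on every linear subspace. Let $X^\star$ minimize $f$ over $\cB$.

\paragraph{Algorithm.} Algorithm~\ref{alg:pursuit} is the matrix pursuit of \citet{khanna}, with the matrix oracle replaced by repeated runs of the method in Section~\ref{sec:power}. A larger parameter $\gamma\in(0,1]$ gives better atoms and requires more runs.

\begin{algorithm}[h]
\caption{Matrix Pursuit with Projected Restarts}\label{alg:pursuit}
\begin{algorithmic}[1]
\REQUIRE $f$, $\gamma$, $R$, $N$
\STATE $X_0:=0$
\FOR{$r=1,\dots,R$}
\STATE $Z:=-\nabla f(X_{r-1})$; if $Z=0$, return $X_{r-1}$
\STATE Run Algorithm~\ref{alg:power} on $(Z,\gamma)$ independently $N$ times
\STATE Let $(u_r,v_r)$ be the output with the largest $|u^\top Zv|$
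\STATE Let $X_r$ minimize $f$ over $\lin\{u_i\otimes v_i:i\le r\}$
\ENDFOR
\RETURN $X_R$
\end{algorithmic}
\end{algorithm}

\paragraph{Convergence.} Neither the rank nor the number of calls depends on the dimensions or on the geometry of the atoms.

\begin{theorem}\label{thm:pursuit}
Let $f(X^\star)\le\sigma^2/2$, $0<\eps\le1/2$ and $0<\gamma\le1$, and let $\Delta$ be as in \eqref{eq:Delta}. With
\[
R=\lceil256/(\gamma\eps)^2\rceil,\qquad N=\lceil16\,e^{8\gamma\Delta}\log(3R)\rceil ,
\]
the output $X$ of Algorithm~\ref{alg:pursuit} satisfies $f(X)\le f(X^\star)+\eps^2/2$ with probability at least $2/3$. The number of oracle calls is $O(RN/\gamma^2)$.
\end{theorem}

\paragraph{Matrix completion.} For a set $\Omega$ of observed entries, $f(X)=\frac12\sum_{(i,j)\in\Omega}(Y_{ij}-X_{ij})^2$ satisfies our assumptions. Theorem~\ref{thm:pursuit} therefore bounds the error on the observed entries for every pattern $\Omega$ and every structure on the factors.

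\subsection{Symmetric and Non-Negative Variants}

Two restrictions are common in applications. A \emph{symmetric} factorization uses only terms $\alpha_iu_i\otimes u_i$. A factorization with \emph{non-negative weights} has all $\alpha_i\ge0$, as do the iterates of Frank-Wolfe over the convex hull of the outer products. Under either restriction, additional rank no longer compensates for a small budget.

\begin{theorem}\label{thm:sym}
Let $D\ge2$, and consider a randomized algorithm with at most $e^{D/8}/(8D)$ oracle calls. There is an instance with $\cA_1=\cA_2=\cA\subset\R^{D+1}$ and $Y\in\conv\{u\otimes u:u\in\cA\}$ on which the following event has probability at most $1/4$: the algorithm returns a factorization $X$, of any rank, that is symmetric or has non-negative weights, and $\|Y-X\|_F\le1/(3\sqrt D)$.
\end{theorem}

Thus error $\eps$ costs $\exp(\Omega(\eps^{-2}))$ calls in both variants. On the same instances, unrestricted pursuit needs only $\mathrm{poly}(1/\eps)$ calls.

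\section{Implementing the Matrix Oracle from Vector Oracles}\label{sec:power}

For a residual $Z$, the matrix oracle has to approximate
\[
\tau(Z):=\max_{u\in\cA_1,\,v\in\cA_2}|u^\top Zv| .
\]
The difficulty of this problem turns out to be governed by $\|Z\|_F^2/\tau(Z)^2$. At most four times this many singular values exceed $\tau(Z)/2$, which suggests discarding the others. That works with an exponential budget. With a polynomial budget, the value one can find is far below $\tau(Z)/2$, and the discarded part of $Z$ may cancel it. We therefore work with all of $Z$.

\subsection{The Projected Atomic Power Method}

Let $\cK:=\conv(\cA_1\cup-\cA_1)$. Call $p\in\cK$ a \emph{$\delta$-projection} of $g$ if
\begin{equation}\label{eq:proj}
\ip{g-p}{u-p}\le\delta\qquad\text{for all }u\in\cK .
\end{equation}
The maximum of the left side is the Frank-Wolfe duality gap of $\frac12\|g-\cdot\|^2$ at $p$, and two oracle calls evaluate it. By \citet[Theorem~2]{jaggi}, among the first $k\ge2$ Frank-Wolfe iterates for a convex function with curvature constant $C_f$, one has gap at most $27C_f/(4(k+2))$. Here $C_f\le\operatorname{diam}(\cK)^2\le4$, so a $\delta$-projection costs $O(1/\delta)$ calls for $\delta\le1$.

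\begin{algorithm}[h]
\caption{Projected Atomic Power Method}\label{alg:power}
\begin{algorithmic}[1]
\REQUIRE $Z\ne0$, $\gamma\in(0,1]$
\STATE Draw a standard Gaussian $\xi\in\R^m$ and set $g:=\sqrt{\gamma/2}\;Z\xi/\|Z\|_F$
\STATE Compute a $(\gamma^2/8)$-projection $p$ of $g$
\STATE $v:=\argmax_{v\in\cA_2}|p^\top Zv|$
\STATE $u:=\argmax_{u\in\cA_1}|u^\top Zv|$
\RETURN $(u,v)$
\end{algorithmic}
\end{algorithm}

Lines 3 and 4 are one alternating atomic power iteration. Further iterations cannot decrease the value and may be added freely.

\begin{theorem}\label{thm:power}
Let $\tau=\tau(Z)>0$. Algorithm~\ref{alg:power} makes $O(\gamma^{-2})$ oracle calls, and
\[
\Pr\Big[\,|u^\top Zv|\ge\frac{\gamma\tau}8\Big]\ge\frac1{16}\exp\Big(-\frac{2\gamma\|Z\|_F^2}{\tau^2}\Big).
\]
\end{theorem}

\paragraph{Analysis.} Let $(u^\star,v^\star)$ be an optimal pair and $w=Zv^\star$. Projecting a short vector onto $\cK$ changes its inner product with $u^\star$ only to second order. Hence moving $g$ in the direction $w$ must move its projection. A projection is firmly non-expansive \citep{moreau}, so this displacement has to be correlated with $w$. The next lemma makes the argument precise. It needs no bound on $\|w\|$.

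\begin{lemma}\label{lem:two}
Let $0<\gamma\le1$ and $\tau>0$. Suppose that $\ip{u^\star}w\ge\tau$ for some $u^\star\in\cK$, that $\|g_0\|^2\le\gamma$, and that $\beta\ge\gamma/\tau$. If $p_+$ and $p_-$ are $(\gamma^2/8)$-projections of $g_\pm:=g_0\pm\beta w$, then
\[
\max\{|\ip{p_+}w|,\ |\ip{p_-}w|\}\ge\gamma\tau/8 .
\]
\end{lemma}

\begin{proof}
Put $\theta:=\beta\tau\ge\gamma$, $\delta:=\gamma^2/8$, $M:=\beta\max_\pm|\ip{p_\pm}w|$ and $d:=p_+-p_-$. Suppose that the claim fails. Then
\begin{equation}\label{eq:small}
M,\ \delta\ \le\ \gamma\theta/8\ \le\ \min\{\theta,\theta^2\}/8 .
\end{equation}
By \eqref{eq:proj}, every $u\in\cK$ satisfies
\[
\ip{g_\pm-p_\pm}u\le\ip{g_0}{p_\pm}-\|p_\pm\|^2+M+\delta\le\frac{\|g_0\|^2}4+M+\delta\le\frac\theta2 .
\]
Use this with $u=u^\star$ for the sign $+$ and with $u=-u^\star$ for the sign $-$. Adding the two inequalities gives $\ip{2\beta w-d}{u^\star}\le\theta$. Since $\|u^\star\|\le1$, we obtain $\|d\|\ge\ip d{u^\star}\ge\theta$.

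Next apply \eqref{eq:proj} to $p_+$ with $u=p_-$, and to $p_-$ with $u=p_+$. Adding these gives
\[
\|d\|^2\le2\beta\ip wd+2\delta\le4M+2\delta\le\tfrac34\theta^2
\]
by \eqref{eq:small}. This contradicts $\|d\|\ge\theta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Choose $u^\star\in\cK$ and $v^\star\in\cA_2$ with $\ip{u^\star}w=\tau$, where $w:=Zv^\star$. Write $\xi=\xi_\perp+t\,v^\star/\|v^\star\|$ with $\xi_\perp\perp v^\star$. Then $t$ is a standard Gaussian independent of $\xi_\perp$. Consider the event
\[
E:=\big\{\|Z\xi_\perp\|^2\le2\|Z\|_F^2,\quad|t|\ge\sqrt{2\gamma}\,\|Z\|_F/\tau\big\}.
\]
The first condition has probability at least $1/2$ by Markov's inequality. For the second we use $\Pr[|t|\ge x]\ge e^{-x^2}/4$. This is clear for $0\le x\le1$, and for $x\ge1$ it follows from $\Pr[|t|\ge x]\ge e^{-x^2/2}/(x\sqrt{2\pi})$ and $x\le e^{x^2/2}$. Thus $\Pr[E]\ge\frac18\exp(-2\gamma\|Z\|_F^2/\tau^2)$.

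Let $s:=\sqrt{\gamma/2}/\|Z\|_F$. Call $\xi$ \emph{good} if every $(\gamma^2/8)$-projection $p$ of $sZ\xi$ has $|\ip pw|\ge\gamma\tau/8$. Let $\xi'$ be obtained from $\xi$ by replacing $t$ with $-t$. The two points $sZ\xi$ and $sZ\xi'$ are $g_0\pm\beta w$, with $g_0=sZ\xi_\perp$ and $\beta=s|t|/\|v^\star\|$. On $E$ we have $\|g_0\|^2\le\gamma$ and $\beta\ge\gamma/\tau$, so by Lemma~\ref{lem:two} at least one of $\xi,\xi'$ is good. They have the same distribution, so $\xi$ is good with probability at least $\Pr[E]/2$. For good $\xi$, since $p\in\cK$,
\[
|u^\top Zv|\ge|p^\top Zv|\ge|p^\top Zv^\star|\ge\gamma\tau/8 .\qedhere
\]
\end{proof}

Write $D=\|Z\|_F^2/\tau^2$. If the budget $Q$ is at least a sufficiently large power of $2D$, repeated runs with $\gamma=\min\{1,\log Q/(4D)\}$ give the ratio $\Omega(\min\{1,\log Q/D\})$ with constant probability. This is the best possible order.

\begin{proposition}\label{prop:lmo}
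Let $D,Q$ be positive integers with $D\ge16\log(4QD)$. For every randomized algorithm with at most $Q$ oracle calls, there is an instance with $\tau(Z)=1$ and $\|Z\|_F^2=D$ on which it returns atoms with $|u^\top Zv|>8\log(4QD)/D$ with probability at most $1/4$.
\end{proposition}

\section*{Conclusion and Future Work}

For arbitrary atom sets given by vector oracles, we determined the optimal rank of a structured factorization up to constant factors, and showed that matrix pursuit with projected Gaussian restarts attains it. Several questions remain. The first two lines of Algorithm~\ref{alg:power} use only one oracle, so they can be applied to a tensor one mode at a time, but we do not know the optimal exponent for tensors. Our projection step uses exact vector oracles, whereas some graph-structured models have only approximate ones. Finally, we have not determined the smallest polynomial budget for which the formula of Theorem~\ref{thm:main} holds.

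\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:pursuit}}

Let $h_r:=f(X_r)-f(X^\star)$. This sequence is non-increasing. If the algorithm stops early, its output is a global minimizer of $f$ and there is nothing to prove.

Consider an iteration with $h:=h_{r-1}>\eps^2/2$, and let $Z=-\nabla f(X_{r-1})$. The iterate $X_{r-1}$ minimizes $f$ on a subspace, so $\ip Z{X_{r-1}}=0$. By convexity,
\[
h\le\ip Z{X^\star-X_{r-1}}=\ip Z{X^\star}\le\tau(Z).
\]
Smoothness gives $0\le f(X_{r-1}+Z)\le f(X_{r-1})-\frac12\|Z\|_F^2$, so $\|Z\|_F^2\le\sigma^2+2h$. Therefore
\[
\frac{\|Z\|_F^2}{\tau(Z)^2}\le\frac{\sigma^2}{h^2}+\frac2h\le4\Delta .
\]
By Theorem~\ref{thm:power}, conditionally on the past, each run of Algorithm~\ref{alg:power} has value at least $\gamma h/8$ with probability at least $e^{-8\gamma\Delta}/16$. All $N$ runs fail with probability at most $1/(3R)$. With probability at least $2/3$, some run succeeds in every such iteration, and we assume this from now on.

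Since $\|u_r\otimes v_r\|_F\le1$, a step along $u_r\otimes v_r$ decreases $f$ by at least $\frac12(u_r^\top Zv_r)^2$. Hence $h_r\le h_{r-1}-\gamma^2h_{r-1}^2/128$ whenever $h_{r-1}>\eps^2/2$. If $h_R>\eps^2/2$, this holds for all $r\le R$ and implies $1/h_r\ge1/h_{r-1}+\gamma^2/128$. Then $h_R\le128/(\gamma^2R)\le\eps^2/2$, a contradiction. There are at most $RN$ runs, each with $O(\gamma^{-2})$ calls. \qed

\subsection{Hidden atoms}

The lower bounds use atom sets made of fixed \emph{decoys} and a few random \emph{hidden} atoms. We need the following cap estimate \citep[Lemma~2.2]{ball}. If $o$ is uniform on the unit sphere of $\R^D$, then for every $g\in\R^D$ and $0\le t<1$,
\begin{equation}\label{eq:cap}
\Pr[\ip go>t\|g\|]\le e^{-Dt^2/2}.
\end{equation}

\begin{lemma}\label{lem:hide}
Let $\cD$ be a fixed compact set, and let $\cH$ be a random finite set that contains each fixed vector with probability zero. Suppose that for every fixed $g$,
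\[
\Pr\Big[\max_{a\in\cH}\ip ga>\max_{a\in\cD}\ip ga\Big]\le\rho .
\]
Fix an input matrix and a randomized algorithm with at most $Q$ calls. Then there are a realization of $\cH$ and an oracle for $\cA_1=\cA_2=\cD\cup\cH$ such that, with probability at least $1-Q\rho$, the output contains no element of $\cH$.
\end{lemma}

\begin{proof}
Fix an oracle for $\cD$. Let the oracle for $\cD\cup\cH$ give the same answer whenever that answer is still a maximizer. Fix the algorithm's randomness and run it with the oracle for $\cD$. The queries and the finitely many output vectors of this run do not depend on $\cH$. With probability at least $1-Q\rho$ over $\cH$, all its answers remain maximizers and no output vector lies in $\cH$. In that case the run on $\cD\cup\cH$ is identical. Averaging over the algorithm's randomness gives the required realization.
\end{proof}

Hiding the good atoms is not enough for a bound on the rank. If the decoys formed a small ball, free weights would simply rescale them. We therefore give each decoy a long additional component. These components cancel in the convex hull, which is all the oracle needs, but they cannot cancel in a short linear combination.

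\begin{proposition}\label{prop:hard}
Let $D,Q$ be positive integers with $\lambda^2:=8\log(4QD)/D\le1/2$. There are a dimension $n=O(D^{10})$ and a finite set $\cD$ of unit vectors in $\R^D\times\R^{n-D}$ with the following properties, where $P:=\diag(I_D,0)$.
\begin{enumerate}
\item[(a)] $|a^\top Pb|\le\lambda^2$ for all $a,b\in\cD$.
\item[(b)] If $X$ is a factorization of rank $R\le D^3$ with all atoms in $\cD$, then for every $y>0$,
\[
\|yP\|_F^2-\|yP-X\|_F^2\le8y^2\lambda^4R .
\]
\item[(c)] Let $o_1,\dots,o_D$ be a uniformly random orthonormal basis of $\R^D$, and let $\cH:=\{(o_i,0):i\le D\}$. Then $P=\sum_{a\in\cH}a\otimes a$, and the hypotheses of Lemma~\ref{lem:hide} hold with $Q\rho=1/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\cN$ be a maximal $1$-separated subset of the unit sphere of $\R^D$. Then $|\cN|\le3^D$, and $\max_{x\in\cN}\ip gx\ge\|g\|/2$ for all $g$. Put $\mu:=1/(2D^3)$. By Hoeffding's inequality for random sign vectors, there are unit vectors $z_x$, $x\in\cN$, in dimension $O(D/\mu^2)$ with $|\ip{z_x}{z_{x'}}|\le\mu$ for $x\ne x'$. Let $s_0,\dots,s_{2D^3}$ be the unit vertices of a regular simplex in $\R^{2D^3}$. They sum to zero and have pairwise inner products $-\mu$. Define
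\[
\cD:=\Big\{\big(\lambda x,\ \sqrt{1-\lambda^2}\;z_{x,j}\big):x\in\cN,\ 0\le j\le2D^3\Big\},\qquad z_{x,j}:=z_x\otimes s_j ,
\]
where $z_{x,j}$ is read as a vector. The $z_{x,j}$ are unit vectors whose pairwise inner products are at most $\mu$ in absolute value. Property (a) is immediate.

For (b), merge repeated terms, so that $X=\sum_{\ell}\alpha_\ell\,a_\ell\otimes b_\ell$ with at most $R$ distinct pairs $(a_\ell,b_\ell)$. The lower right block of $a_\ell\otimes b_\ell$ is $1-\lambda^2$ times a matrix of unit Frobenius norm, and these matrices have pairwise inner products at most $\mu$ in absolute value. Hence
\[
\|X\|_F^2\ge(1-\lambda^2)^2(1-R\mu)\|\alpha\|^2\ge\|\alpha\|^2/8 .
\]
By (a), $\ip PX\le\lambda^2\sqrt R\,\|\alpha\|$. The left side in (b) is therefore at most
\[
2y\lambda^2\sqrt R\,\|\alpha\|-\|\alpha\|^2/8\le8y^2\lambda^4R .
\]

For (c), the identity for $P$ is clear. Since $D\ge2$, a fixed vector lies in $\cH$ with probability zero. Averaging over $j$ shows that $(\lambda x,0)\in\conv\cD$ for all $x\in\cN$. So for a query $g=(g_1,g_2)$, some decoy has value at least $\lambda\|g_1\|/2$. By \eqref{eq:cap} and a union bound, a hidden atom exceeds this with probability at most $De^{-D\lambda^2/8}=1/(4Q)$.
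\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lmo}]
Take $Z=P$ and the atoms $\cD\cup\cH$ of Proposition~\ref{prop:hard}. Then $\tau(Z)=1$ and $\|Z\|_F^2=D$. Apply Lemma~\ref{lem:hide} and property (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Note that $\Delta\ge\eps^{-2}\ge4$.

\emph{Upper bound.} Apply Theorem~\ref{thm:pursuit} with $f(X)=\frac12\|Y-X\|_F^2$ and $\gamma=\min\{1,\log Q/(16\Delta)\}$. The rank has the stated order. For large $C$ we have $\gamma\ge1/\Delta$, and so $R=O(\Delta^3)$. Also $e^{8\gamma\Delta}\le\sqrt Q$. The number of calls is thus $O(\sqrt Q\,\Delta^5\log\Delta)$, which is at most $Q$ when $C$ is large.

\emph{The lower bound $\Omega(\eps^{-2})$.} Let $D=\lfloor1/(2\eps^2)\rfloor\ge1/(4\eps^2)$. Take the standard basis of $\R^D$ as atoms, and $Y=I_D/D\in\cB$. By the Eckart-Young theorem, a matrix of rank at most $R$ has squared error at least $(D-R)/D^2$. Since $\eps^2\le1/(2D)$, condition \eqref{eq:goal} forces $R\ge D/2$.

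\emph{The lower bound $\Omega(\eps^{-2}\Delta^2/\log^2Q)$.} Choose
\[
(D,y):=\begin{cases}\big(\lfloor1/(2\eps^2)\rfloor,\ 1/D\big)&\text{if }\sigma<2\eps,\\[2pt]\big(\lfloor\sigma^2/(4\eps^4)\rfloor,\ 2\eps^2\big)&\text{if }\sigma\ge2\eps .\end{cases}
\]
In both cases
\[
\Delta/20\le D\le\Delta,\qquad2\eps^2\le y\le4\eps^2,\qquad y\ge1/D,\qquad(y-1/D)\sqrt D\le\sigma .
\]
Since $Q\ge\Delta$, we have $\log(4QD)\le3\log Q$. If $D<16\log(4QD)$, then $\Delta=O(\log Q)$ and the previous bound suffices. Otherwise Proposition~\ref{prop:hard} applies. Take the atoms $\cD\cup\cH$ and the input $Y=yP$, which does not depend on $\cH$.

By (c), $P/D\in\cB$. Hence $\OPT\le\|Y-P/D\|_F=(y-1/D)\sqrt D\le\sigma$, and the instance is admissible. Any $X$ that satisfies \eqref{eq:goal} has
\[
\|Y\|_F^2-\|Y-X\|_F^2\ge\|Y\|_F^2-\|Y-P/D\|_F^2-\eps^2=2y-\frac1D-\eps^2\ge\eps^2 .
\]
Suppose that an algorithm with $Q$ calls succeeds at rank $R$ with probability $2/3$ on every instance. On the instance given by Lemma~\ref{lem:hide}, it outputs no hidden atom with probability at least $3/4$. So some factorization of rank $R$ that uses only decoys satisfies \eqref{eq:goal}. If $R\le D^3$, then (b) gives $\eps^2\le128\,\eps^4\lambda^4R$, that is,
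\[
R\ge\frac{D^2}{8192\,\eps^2\log^2(4QD)}=\Omega\Big(\frac{\Delta^2}{\eps^2\log^2Q}\Big).
\]
If $R>D^3$, the same bound follows from $D\ge1/y\ge1/(4\eps^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:cubic}}

An $r$-term matrix satisfies $\sum_i\alpha_i^2\le\|Y\|_F^2$, so $\sum_i\alpha_i\le\sqrt r\,\|Y\|_F$. For $Y\ne0$ it follows that $Y/(\sqrt r\,\|Y\|_F)\in\cB$. Theorem~\ref{thm:main} with $\sigma=0$ and $\eps=1/(2\sqrt r)$ gives the upper bound.

For the lower bound, the matrix $I_r$ requires $R\ge3r/4$ by the Eckart-Young theorem. This suffices if $r<16\log(4Qr)$. Otherwise use Proposition~\ref{prop:hard} with $D=r$ and $Y=P$, which is an $r$-term matrix by (c). As above, a successful algorithm yields a factorization by decoys with $\|P\|_F^2-\|P-X\|_F^2\ge3r/4$. By (b), either $R>r^3$ or $8\lambda^4R\ge3r/4$. In both cases $R=\Omega(r^3/\log^2Q)$. \qed

\subsection{Proof of Theorem~\ref{thm:sym}}

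Let $o_1,\dots,o_D$ be a uniformly random orthonormal basis of $\R^D$, and put
\[
\cD:=\big\{\tfrac1{\sqrt2}(x/2,1):x\in\R^D,\ \|x\|=1\big\},\qquad\cH:=\big\{\tfrac1{\sqrt2}(\pm o_i,1):i\le D\big\}.
\]
Let $\cA=\cD\cup\cH$. The input
\[
Y:=\frac1{2D}\sum_{a\in\cH}a\otimes a=\tfrac12\diag(I_D/D,\,1)
\]
does not depend on the basis. For a query $(g_1,g_2)$, a hidden atom beats every decoy only if $|\ip{g_1}{o_i}|>\|g_1\|/2$ for some $i$. By \eqref{eq:cap}, this has probability at most $\rho=2De^{-D/8}$. Lemma~\ref{lem:hide} gives an instance on which, with probability at least $3/4$, the output contains no hidden atom.

Let $W:=\diag(I_D,-1/4)$. For decoys $a,a'$ with parameters $x,x'$ we have $\ip W{a\otimes a'}=(\ip x{x'}-1)/8$. This is non-positive, and it is zero for $a=a'$. Thus $\ip WX\le0$ for every factorization $X$ by decoys that is symmetric or has non-negative weights. Since $\ip WY=3/8$,
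\[
\|Y-X\|_F\ge\frac{\ip W{Y-X}}{\|W\|_F}\ge\frac{3}{8\sqrt{D+1/16}}>\frac1{3\sqrt D}.
\]
This proves the theorem. \qed

\end{document}
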